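# Finite Gaussian mixtures as graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a finite Gaussian mixture satisfies the conditional independence relations of a graph, and how many components this takes. A mixture is Markov exactly when it is a product of clique potentials that are finite exponential sums, possibly with negative coefficients. The least number of spherical components that realises a decomposable graph is $2^\theta$, where $\theta$ is its edge clique cover number. For a triangle-free graph on $d$ vertices with degrees $d_v$, it is $\prod_v(1+d_v)$ to within a factor $e^d$. The lower bounds extend to arbitrary covariance matrices. Given enough components the constraint is harmless: on every graph, each Markov location mixture with a compactly supported or Gaussian mixing law is a limit of finite Markov mixtures of the same scale. The cost can nevertheless be extreme. We exhibit Gaussian graphical models that a bounded number of unconstrained components approximate well, but for which Markov mixtures of $e^{o(d\log d)}$ spherical components do asymptotically no better than one component.

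## 1 Introduction

A density in many dimensions can only be estimated and used if it has a short description. Graphical models supply one by restricting which variables interact. Finite mixtures supply another by listing a few weights and centres. The first kind reduces estimation error, whilst the second makes evaluation, marginalisation and sampling easy.

The smooth projection estimator of Battey and Liu (2014) uses the two in turn. A structured pilot estimate, such as a forest histogram, is projected on the mixtures of $S$ spherical Gaussians, and the projection generally destroys the structure. In their §6.1 the authors consider projecting instead on the intersection of the mixture class with the structural class. They reject this because the intersection is hard to specify and may approximate poorly. Their supporting example concerns log-concavity, and the intersection with a graphical model is left undescribed.

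This paper studies that intersection. Which finite Gaussian mixtures are Markov to a given graph? How many components must they have? What can they approximate?

Theorem 4.1 answers the first question and Theorem 4.3 addresses the second, as summarised in Table 1. The count can be superexponential in the dimension, although two components suffice for the complete graph.

| Conditional independence graph | Least number of spherical components |
|---|---|
| Tree | $2^{d-1}$ |
| Decomposable, edge clique cover number $\theta$ | $2^{\theta}$ |
| Triangle-free | between $e^{-d}\prod_v(1+d_v)$ and $\prod_v(1+d_v)$ |
| Bounded clique size | $\exp\Theta\{\sum_v\log(1+d_v)\}$ |
| Worst graph on $d$ vertices | $d^de^{O(d)}$ |

Table 1: The number of components needed to realise a graph.

The third question has two answers. Theorem 4.5 shows that, as $S\to\infty$, a mixing law can be discretised without disturbing any conditional independence. Theorem 4.6 shows that the constraint can raise the number of components needed for a given accuracy from $O(1)$ to $d^{\Theta(d)}$.

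## 2 Background

### 2.1 Graphs and mixtures

Most work combining the two models places a graph on each component (e.g. Meilă and Jordan, 2000), so that the independences hold given the latent label. We require them of the observed density.

A product of Gaussian mixtures over cliques is a Markov mixture, a fact underlying nonparametric belief propagation (Sudderth et al., 2003). Potentials given by basis expansions also appear in hybrid Bayesian networks (Langseth et al., 2012). These are constructions, and do not say what every Markov mixture must look like. The closest lower bounds that we know are those of Montúfar and Morton (2015), who use modes and zonotopes to show that a mixture of binary product distributions needs exponentially many components to represent a restricted Boltzmann machine. Their bounds concern the hardest member of a model. Ours hold for every density with the given graph, however weak its interactions.

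### 2.2 Factorisation and sparsity

The use of polynomial rings to factorise exponential sums goes back to Ritt (1927). Laws whose characteristic functions factorise over subsets of the variables were introduced by Kagan (1988). Our counting lemma is a multivariate relative of the lemma of Hajós (1953), by which a polynomial with a nonzero root of multiplicity $r$ has more than $r$ terms. Chuyoon and Shpilka (2026) bound the number of non-monomial irreducible factors of an $S$-term polynomial by $\log_2S$ times its largest individual degree. Here no degree bound is available, and we use instead the pattern in which variables occur in the factors.

### 2.3 Finite approximation

Mixing laws are usually discretised by Carathéodory's theorem, by rounding to a grid (Battey and Liu, 2014, Lemma 4.1 and Proposition 7.2), or by matching moments (Ghosal and van der Vaart, 2001; Ma et al., 2024). None of these preserves conditional independence in general. We know of no earlier discretisation that does so at a fixed scale.

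## 3 Methodology

### 3.1 Notation

Write $\phi(\cdot;\mu,\Sigma)$ for the Gaussian density and $\phi=\phi(\cdot;0,I_d)$. Let

$$\bar{\mathcal F}^S_{d,q}:=\Big\{\sum_{s=1}^S\pi_s\phi(\cdot;\mu_s,qI_d):\ \pi_s\ge0,\ \sum_s\pi_s=1,\ \mu_s\in\mathbb R^d\Big\}.$$

Throughout, $\Gamma$ is a graph on $\{1,\dots,d\}$ with edge set $E$ and degrees $d_v$. Its maximal cliques form the collection $\mathcal C$, and $\theta(\Gamma)$ is the least number of cliques covering all edges.

For a smooth function $F>0$ on $\mathbb R^d$, let $\Gamma(F)$ join $i\ne j$ when $\partial_i\partial_j\log F\not\equiv0$. For a density, this is the conditional independence graph. We call $F$ *Markov to* $\Gamma$ if $\Gamma(F)\subseteq\Gamma$, and write $\bar{\mathcal F}^{S,\Gamma}_{d,q}$ for the members of $\bar{\mathcal F}^S_{d,q}$ with this property.

With unrestricted covariances, a single Gaussian realises any graph. We therefore also use the *non-Gaussian graph* $\Gamma^\circ(F)$, which joins $i\neq j$ when $\partial_i\partial_j\log F$ is not constant. For $f\in\bar{\mathcal F}^S_{d,q}$ the two graphs coincide, because $\partial_i\log f+y_i/q$ is bounded.

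Let $S(\Gamma)$ be the least $S$ for which some $f\in\bar{\mathcal F}^S_{d,q}$ has $\Gamma(f)=\Gamma$. By scaling, it does not depend on $q$. Let $S^\circ(\Gamma)$ be the least number of components of a Gaussian mixture $f$ with arbitrary covariances and $\Gamma^\circ(f)=\Gamma$. Then $S^\circ(\Gamma)\le S(\Gamma)$.

### 3.2 General framework

We use the Hammersley–Clifford theorem in the form given by Möbius inversion (Lauritzen, 1996, proof of Theorem 3.9). If $F>0$ is Markov to $\Gamma$, there are integers $m_A$ such that

$$F(y)=\prod_{A\text{ complete in }\Gamma}F(y_A,0)^{m_A}.\tag{3.1}$$

An *exponential sum* is a finite sum $F=\sum_sc_se^{Q_s}$, where the $c_s$ are nonzero reals and the $Q_s$ are distinct real polynomials of degree at most two with $Q_s(0)=0$. The functions $e^{Q}$ are linearly independent, as one sees by comparing growth along a generic line. The number of terms $|F|$ is thus well defined, and a mixture of $S$ distinct Gaussians has $S$ terms.

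Given finitely many exponential sums, take each monomial $m\in\{y_i,\,y_iy_j\}$ and choose a basis $(\beta_{m,l})_l$ of the additive group generated by its coefficients in the exponents. The functions $z_{m,l}=\exp(\beta_{m,l}m)$ are algebraically independent, and the given sums are Laurent polynomials in them, with the same numbers of terms. This ring has unique factorisation. We represent each prime by an irreducible polynomial that is divisible by no variable. Its *scope* is the set of $i$ such that it involves some $z_{m,l}$ with $y_i\mid m$.

### 3.3 Concrete examples

If the cliques $C_1,\dots,C_\theta$ cover $E$, the spherical mixtures

$$f\propto\phi(y)\prod_{l=1}^\theta\Big(1+\exp\sum_{i\in C_l}y_i\Big)\qquad\text{and}\qquad f\propto\phi(y)\prod_{ij\in E}(e^{y_i}+e^{y_j})\tag{3.2}$$

both have graph $\Gamma$. The first has at most $2^\theta$ components. The means of the second are the in-degree sequences of the orientations of $\Gamma$, so there are at most $\prod_v(1+d_v)$ of them. Their exact number is $\mathrm{for}(\Gamma)$, the number of acyclic subsets of $E$ (Stanley, 1980; Kleitman and Winston, 1981).

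Potentials with negative coefficients can also produce mixtures. With $z_i=e^{y_i}$ and $a=1+2z_2-z_2^2+2z_2^3+z_2^4$, the product $(1+z_2)(a+z_1)(a+z_3)$ has no negative coefficient. Lower bounds must therefore allow for cancellation.

## 4 Theoretical results

**Theorem 4.1.** *An exponential sum $F>0$ is Markov to $\Gamma$ if and only if $F(y)=\prod_{C\in\mathcal C}F_C(y_C)$ for exponential sums $F_C$ that are positive as functions. In that case every prime factor of $F$ has complete scope.*

*In particular, $f\in\bar{\mathcal F}^S_{d,q}$ is Markov to $\Gamma$ if and only if $\sum_s\pi_se^{-|\mu_s|^2/2q}\delta_{\mu_s}$ is a convolution of finitely supported signed measures on the coordinate subspaces $\mathbb R^C$, $C\in\mathcal C$.*

**Proof.** Sufficiency is immediate. Suppose that $F$ is Markov. Clearing denominators in (3.1) shows that each prime factor of $F$ divides some $F(y_A,0)$ with $A$ complete, so its scope lies in $A$. Write $F=ce^Q\prod_kp_k$ with the $p_k$ prime. No $p_k$ vanishes on $\mathbb R^d$, so we may take them all positive. For non-adjacent $i\neq j$, taking $\partial_i\partial_j\log$ gives $\partial_i\partial_jQ=0$. Each $p_k$ and each monomial of $Q$ can therefore be assigned to a clique.

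For the last statement, apply this argument to $f/\phi(\cdot;0,qI_d)=\sum_s\pi_se^{-|\mu_s|^2/2q}e^{\mu_s^Ty/q}$, whose ring has only linear exponents. $\square$

The next lemma controls cancellation.

**Lemma 4.2.** *Let $F\ne0$ be a real Laurent polynomial whose variables are partitioned into blocks $Z_1,\dots,Z_d$. Suppose that for each $v$ it has prime factors $p_{v,1},\dots,p_{v,r_v}$ such that*

*(a) each involves a variable of $Z_v$ and none of $Z_1,\dots,Z_{v-1}$;*

*(b) $p_{v,l}$ involves a variable absent from $p_{v,1},\dots,p_{v,l-1}$.*

*Then $|F|\ge\prod_v(1+r_v)$.*

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Write $F=\sum_{k=1}^Kc_kx^{a_k}$, where $x$ comprises the variables of $Z_1$, the $a_k$ are distinct, and the $c_k\ne0$ are free of $x$. A factor $p_{v,l}$ with $v\ge2$ is free of $x$, so it divides every $c_k$. By induction $|c_k|\ge\prod_{v\ge2}(1+r_v)$. It remains to show that $K\ge1+r_1$.

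Let $\mathbb K$ be the field of rational functions in the other variables, and put $p_l=p_{1,l}$. By Gauss's lemma, $p_l$ remains prime in $\mathbb K[x^{\pm1}]$, and divides there the same Laurent polynomials as before. Let $W_l$ consist of the elements of $\mathrm{span}_{\mathbb K}\{x^{a_k}\}$ that are divisible by each of $p_1,\dots,p_l$. Then $\dim W_0=K$, and every $W_l$ contains $F$.

Fix $l\geq1$, let $z$ be the variable given by (b), and put $\mathcal D=z\,\partial/\partial z$. Write $F=p_l^nH$ with $p_l\nmid H$. The operator $\mathcal D$ creates no new monomials and annihilates $p_1,\dots,p_{l-1}$, so $\mathcal D^nF\in W_{l-1}$. Also

$$\mathcal D^nF\equiv n!\,(\mathcal Dp_l)^nH\pmod{p_l}.$$

The right side is not divisible by $p_l$, since $\partial p_l/\partial z$ is nonzero and has lower degree in $z$. Hence $W_0\supsetneq W_1\supsetneq\dots\supsetneq W_{r_1}\ne0$. $\square$

The remaining theorems are proved in §7.

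**Theorem 4.3.** *For every graph, $S^\circ(\Gamma)\le S(\Gamma)\le\mathrm{for}(\Gamma)\le\prod_v(1+d_v)$. Moreover:*

*(i) if $\Gamma$ is decomposable, then $S^\circ(\Gamma)=S(\Gamma)=2^{\theta(\Gamma)}$;*

*(ii) if $\Gamma$ is triangle-free, then*
$$S^\circ(\Gamma)\ge\prod_v\{(1+d_v)!\}^{1/(1+d_v)}\ge e^{-d}\prod_v(1+d_v);$$

*(iii) if no clique has more than $\omega\ge2$ vertices, then*
$$\log S^\circ(\Gamma)\ge\frac1\omega\sum_v\log\Big(1+\frac{d_v}{\omega-1}\Big).$$

**Remark 4.4.** Taking a balanced complete bipartite graph in (ii) gives $(d/2e)^d\le\max_\Gamma S(\Gamma)\le d^d$. Part (i) bears directly on the smooth projection estimator, which is represented with at most $n+1$ components for a sample of size $n$. If its conditional independence graph is a forest, that forest has at most $\log_2(n+1)$ edges, whatever the pilot.

**Theorem 4.5.** *Let $\Gamma$ be any graph and fix $q>0$.*

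*(i) Let $f_0=\int\phi(\cdot;\mu,qI_d)\,dG(\mu)$ be Markov to $\Gamma$, with $G$ compactly supported. For every $\epsilon>0$ there are $f_S\in\bar{\mathcal F}^{S,\Gamma}_{d,q}$ such that*
$$\|f_S-f_0\|_1+\|f_S-f_0\|_\infty=O(S^{-1/d+\epsilon}).$$

*(ii) Let $f_0=\phi(\cdot;\mu,\Sigma)$ be Markov to $\Gamma$. Then $f_0$ is in the $L_1$ closure of $\bigcup_S\bar{\mathcal F}^{S,\Gamma}_{d,q}$ if and only if $\Sigma\succeq qI_d$.*

Part (i) covers the whole infinite mixture class of Battey and Liu (2014, equation (3.3)), subject to the Markov property. The condition in (ii) is necessary even without the graphical constraint.

We now let the dimension grow. Fix an integer $k\ge2$ and $\lambda>1$, and put $\rho=1-1/\lambda$. For $d=km$, let $\Gamma$ be the complete $k$-partite graph with parts of size $m$, adjacency matrix $A$ and degree $D=d-m$. The density

$$f_0=\phi(\cdot;0,\Sigma),\qquad\Sigma^{-1}=I_d-\rho A/D,$$

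is Markov to $\Gamma$, and the spectrum of $\Sigma$ lies in $[1/2,\lambda]$. Let $e(S)$ be the infimum of $\mathrm{KL}(f_0,f)=\int f_0\log(f_0/f)$ over $q>0$ and $f\in\bar{\mathcal F}^S_{d,q}$. Define $e^\Gamma(S)$ likewise from $\bar{\mathcal F}^{S,\Gamma}_{d,q}$. The error $\Delta=\mathrm{KL}(f_0,\phi)$ of a single standard Gaussian does not depend on $d$, and is at least $(\lambda-1-\log\lambda)/2$.

**Theorem 4.6.** *With limits taken as $d\to\infty$:*

*(i) $e(S)\le\dfrac1{4(k-1)}+\dfrac{(\lambda-1)^2}{4(S-1)}$ for all $d$ and $S\ge2$;*

*(ii) if $\log S=o(d\log d)$, then $e^\Gamma(S)\to\Delta$;*

*(iii) $e^\Gamma\big((nd)^d\big)\le(\lambda-1)^2/n$ for all $d$ and all integers $n\ge1$;*

*(iv) if $k=2$ and $e^\Gamma(S)\to0$, then $\log S\ge(1-o(1))\,d\log d$.*

Choosing $\lambda$, $k$ and then $S$ large makes the unconstrained error arbitrarily small and the limiting constrained error arbitrarily large. By (iii), the order $d\log d$ in (ii) and the constant in (iv) are sharp.

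## 5 Discussion

### 5.1 The role of negative coefficients

Say that $f\in\bar{\mathcal F}^{S,\Gamma}_{d,q}$ has *positive potentials* if the measures in Theorem 4.1 can be taken nonnegative. This is the familiar product-of-mixtures construction. It is not enough for Theorem 4.5.

**Proposition 5.1.** *On the four-cycle there is a Markov Gaussian density with $\Sigma\succeq I_4$ that is not an $L_1$ limit of mixtures with $q=1$ and positive potentials.*

The obstruction is the one found by Agler et al. (1988): on a non-decomposable graph, a positive semidefinite matrix with the graph's zero pattern need not be a sum of positive semidefinite clique matrices. Theorem 4.5(ii) shows that negative coefficients remove it entirely.

Without negative coefficients, the count for triangle-free graphs is exact.

**Proposition 5.2.** *If $\Gamma$ is triangle-free, the least number of components of a mixture with positive potentials and graph $\Gamma$ is $\mathrm{for}(\Gamma)$.*

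### 5.2 Limitations

We do not know whether $S(\Gamma)=\mathrm{for}(\Gamma)$ for all triangle-free graphs. Theorem 4.3 shows only that cancellation saves at most a factor $e^d$. Theorem 4.5 does not cover general unbounded mixing laws, and we do not claim that its rate is optimal. Theorem 4.6 concerns spherical components and Kullback–Leibler loss. In that setting it confirms, for graphical constraints, the advice of Battey and Liu to leave the projection unconstrained.

## 6 Appendix A: further propositions

**Proposition 6.1.** *Let $P(y)=\int e^{\mu^Ty}d\nu(\mu)$ be Markov to $\Gamma$, where $\nu\neq0$ is a finite positive measure with compact support. Then $P(y)=\prod_{C\in\mathcal C}P_C(y_C)$, where each $P_C$ is entire, of order at most one, and real on $\mathbb R^C$.*

**Proof.** We use two results from Lelong and Gruman (1986, Chapter 3). Say that an effective divisor on $\mathbb C^d$ has order at most one if its area in the ball of radius $r$, with multiplicity, is $O(r^{2d-1+\epsilon})$ for every $\epsilon>0$. The divisor of an entire function of order at most one has this property. Conversely, every such divisor is the divisor of an entire function of order at most one. We also use the fact that two such functions with the same divisor differ by the exponential of an affine function. This follows from Hadamard's theorem on complex lines.

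The function $P$ is entire of order at most one, and (3.1) extends to $\mathbb C^d$ after clearing denominators. Each irreducible component of $\{P=0\}$ is therefore a component of some $\{P(z_A,0)=0\}$, and so is a cylinder over $\mathbb C^C$ for some $C\in\mathcal C$. Order $\mathcal C$ and assign each component, with its multiplicity, to the first such clique. This writes the divisor of $P$ as $\sum_CX_C$. Each $X_C$ has order at most one and is invariant under conjugation.

Take a function of order at most one with divisor $X_C$, and set the coordinates outside $C$ to zero. The result $P_C$ has the same divisor, as $X_C$ is a cylinder. We have $\overline{P_C(\bar z)}=e^{2i\ell(z)}P_C(z)$ with $\ell$ affine, and comparing moduli on $\mathbb R^C$ shows that $\ell$ is real there. Replacing $P_C$ by $e^{i\ell}P_C$ makes it real. Finally, $P/\prod_CP_C$ is, up to sign, the exponential of a real affine function, which we absorb into the factors. $\square$

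**Proposition 6.2.** *Let $B\succeq0$, with $B_{ij}=0$ for non-adjacent $i\ne j$. There are symmetric, compactly supported probability measures whose Laplace transforms are Markov to $\Gamma$ and whose covariance matrices are arbitrarily close to $B$.*

**Proof.** *Signed factors and a heavy-tailed kernel.* Let $\kappa$ be a normalised rescaling of
$$\mathrm{sinc}^6(x)+\mathrm{sinc}^6(x-\pi/2)+\mathrm{sinc}^6(x+\pi/2).$$
Then $\kappa(x)\asymp(1+|x|)^{-6}$, its Fourier transform $\hat\kappa$ has compact support, and its variance may be taken as small as we wish. Let $\chi$ be even, smooth, compactly supported and equal to one on the support of $\hat\kappa$.

Let $\mathcal A$ consist of the singletons and the edges. Define symmetric signed measures $\sigma_A$ on $\mathbb R^A\subseteq\mathbb R^d$, with Schwartz densities and mass one, by

$$\hat\sigma_{\{i\}}=\chi(\xi_i)e^{-B_{ii}\xi_i^2/2},\qquad\hat\sigma_{\{i,j\}}=\chi(\xi_i)\chi(\xi_j)e^{-B_{ij}\xi_i\xi_j}.$$

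Their convolution $\sigma$ satisfies $\sigma*\kappa^{\otimes d}=N(0,B)*\kappa^{\otimes d}\ge2c\,\kappa^{\otimes d}$ for some $c\in(0,1)$.

Now $\kappa^{\otimes d}(x-u)\lesssim W(u)\kappa^{\otimes d}(x)$, where $W(u)=\prod_i(1+|u_i|)^6$, and the norm $\int W\,d|\cdot|$ is submultiplicative under convolution. Truncating each $\sigma_A$ to a large cube and renormalising changes $\sigma$ arbitrarily little in this norm. We may thus assume that the $\sigma_A$ have compact support and mass one, that

$$\sigma*\kappa^{\otimes d}\ge c\,\kappa^{\otimes d},\tag{6.1}$$

and that $\sigma*\kappa^{\otimes d}$ has covariance as close to $B$ as we wish. These objects are now fixed.

*Truncating the kernel.* Truncating $\kappa$ may create negative mass, which we cover by adding rare, widely spread noise to each factor. Let $L\to\infty$ and $\eta=L^{-3}$. Let $b$ be the density of a sum of eight independent uniform variables on $[-1,1]$, and put

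$$w(x)=L^{-1}b(x/L),\qquad\kappa_0=\kappa1_{[-L,L]},\qquad\kappa_a=\kappa_0*w^{*a}.$$

For fixed $\ell$ and $a\ge1$, we claim that, uniformly in $x\in\mathbb R$ and $|u|\le\ell$,

$$\kappa_0(x-u)=1_{\{|x|\le L\}}\kappa(x-u)+o(1)\,\eta\kappa_1(x),\tag{6.2}$$

$$\kappa_a(x-u)=\kappa_a(x)+o(1)\{\kappa_a(x)+\eta\kappa_{a+1}(x)\}.\tag{6.3}$$

The error in (6.2) vanishes unless $\big||x|-L\big|\le\ell$. There it is $O(L^{-6})$, whilst $\eta\kappa_1(x)\gtrsim L^{-4}$.

For (6.3), the spline $b^{*a}$ is positive and continuously differentiable on $(-8a,8a)$, and is a multiple of $(8a-|s|)^{8a-1}$ near the endpoints. Let $|h|\le\ell/L$. If $|s|\le8a-L^{-1/2}$, then $b^{*a}(s-h)/b^{*a}(s)=1+O(L^{-1/2})$. Otherwise both values are $O(L^{-7/2})$, and both vanish unless $|s|\le8a+1$, where $b^{*(a+1)}$ is bounded below. In either case

$$|b^{*a}(s-h)-b^{*a}(s)|\lesssim L^{-1/2}\{b^{*a}(s)+\eta b^{*(a+1)}(s)\}.$$

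Rescaling and convolving with $\kappa_0$ gives (6.3).

For $J\subseteq A$, let $\sigma_A^J$ be the image of $\sigma_A$ when the coordinates in $J$ are set to zero. Let $w_J$ be the measure with density $w^{\otimes J}$ on $\mathbb R^J$, with $w_\emptyset=\delta_0$. Define

$$\tilde\sigma_A=\sum_{J\subseteq A}\eta^{|J|}\,\sigma_A^J*w_J,\qquad\nu=\Big(\mathop{\ast}_{A\in\mathcal A}\tilde\sigma_A\Big)*\kappa_0^{\otimes d}.$$

This measure is symmetric and compactly supported, and its Laplace transform factorises over $\mathcal A$.

*Control of the sign.* Expand $\nu$ over the families $\mathbf J=(J_A)$. Put $a_i=\#\{A:i\in J_A\}\le1+d_i$, and let $\sigma^{\mathbf J}$ be the convolution of the $\sigma_A^{J_A}$. The term indexed by $\mathbf J$ has density

$$\int\prod_i\eta^{a_i}\kappa_{a_i}(x_i-u_i)\,d\sigma^{\mathbf J}(u).\tag{6.4}$$

The compactly supported measures $\sigma^{\mathbf J}$ do not depend on $L$. If $a_i=1+d_i$, then $u_i=0$ on the support of $\sigma^{\mathbf J}$. On the coordinates $Z=\{i:a_i=0\}$, the marginal of $\sigma^{\mathbf J}$ equals the marginal $\sigma^{(Z)}$ of $\sigma$.

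Let $H(x)=\prod_i\sum_{a=0}^{1+d_i}\eta^a\kappa_a(x_i)$. Apply (6.2) for $i\in Z$ and (6.3) for $1\le a_i\le d_i$. Then (6.4) equals

$$1_{\{\|x_Z\|_\infty\le L\}}\,(\sigma^{(Z)}*\kappa^{\otimes Z})(x_Z)\prod_{i\notin Z}\eta^{a_i}\kappa_{a_i}(x_i)+o(1)H(x).$$

Taking marginals in (6.1) shows that the first term is at least $c\prod_i\eta^{a_i}\kappa_{a_i}(x_i)$. Every vector with $0\le a_i\le1+d_i$ arises from some $\mathbf J$. Summing the finitely many terms gives $\nu\ge(c-o(1))H\ge0$ for large $L$.

Terms with some $J_A\ne\emptyset$ contribute $O(\eta L^2)=o(1)$ to the moments of order at most two. The covariance of the normalised $\nu$ therefore tends to that of $\sigma*\kappa^{\otimes d}$. $\square$

## 7 Appendix B: proofs of main results

**Proof.** [Theorem 4.3] The upper bounds follow from (3.2). Let $f$ be a mixture of $S$ distinct Gaussians with $\Gamma^\circ(f)=\Gamma$. Choose a quadratic form $Q$ that cancels the constant mixed derivatives of $\log f$, so that $F=e^{-Q}f$ is Markov to $\Gamma$ and $|F|=S$.

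By Theorem 4.1, every prime factor of $F$ has complete scope. Every edge $ij$ lies in the scope of some prime factor, since otherwise $\partial_i\partial_j\log F$ would be constant.

Given an ordering of the vertices, put $z_{m,l}$ in block $Z_v$ when $v$ is the first vertex occurring in $m$. A prime whose scope begins with $v$ then satisfies condition (a) of Lemma 4.2.

(i) Use a perfect elimination ordering, in which each vertex and its later neighbours form a clique. Let $V$ be the set of vertices that begin the scope of some prime factor. The cliques belonging to $v\in V$ cover all edges, so $|V|\ge\theta(\Gamma)$. Lemma 4.2, with $r_v=1$ on $V$ and $r_v=0$ elsewhere, gives $S\ge2^{\theta(\Gamma)}$.

(ii) Each edge is now the entire scope of a prime factor. Those from $v$ to its later neighbours satisfy (b), so we may take $r_v$ to be the number of later neighbours. We average over orderings, as Goddard et al. (1993) do for acyclic orientations. Under a uniform random ordering, $r_v$ is uniform on $\{0,\dots,d_v\}$, whence

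$$\log S\ge\sum_v\mathbb E\log(1+r_v)=\sum_v\frac{\log(1+d_v)!}{1+d_v}.$$

The second inequality follows from $n!\ge(n/e)^n$.

(iii) For each $v$, repeatedly choose a neighbour $j$ outside the scopes already selected, and select a prime factor whose scope contains $v$ and $j$. This yields $k_v\ge d_v/(\omega-1)$ primes, every subsequence of which satisfies (b). Under a uniform random ordering, retain the $r_v$ of them whose scope begins with $v$. Then $0\le r_v\le k_v$ and $\mathbb Er_v\ge k_v/\omega$. Concavity gives $\mathbb E\log(1+r_v)\ge\omega^{-1}\log(1+k_v)$, and Lemma 4.2 completes the proof. $\square$

**Proof.** [Theorem 4.5(i)] Scale so that $q=1$, and let $G$ be supported in $[-M,M]^d$. Then $f_0=\phi P$, where $P$ is the Laplace transform of $d\nu=e^{-|\mu|^2/2}dG$. Write $P=\prod_CP_C$ as in Proposition 6.1. Fix $\delta\in(0,1/2)$, let $R\to\infty$, and put $n=\lceil R^{1+2\delta}\rceil$ and $N=n|\mathcal C|$.

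*Two polynomial approximations.* For a power series in $t=(t_1,\dots,t_d)$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $T_C$ be the Taylor polynomial of total degree $n$ of $P_C(Rt_C)$, and put $T=\prod_CT_C$. Cauchy's estimates on the polydisc of radius 4 give

$$\|P_C(R\,\cdot)\|\le e^{O(R^{1+\delta})},\qquad\|T_C-P_C(R\,\cdot)\|\le2^{-n}e^{O(R^{1+\delta})}.$$

Hence $\|T-P(R\,\cdot)\|\le e^{-n/2}$ for large $R$.

With $E_N(x)=\sum_{l\le N}x^l/l!$, define also

$$T^\circ(t)=\int\prod_ie^{-R|\mu_i|}E_N\big(R|\mu_i|+R\mu_it_i\big)\,d\nu(\mu).$$

Each argument $x$ of $E_N$ has norm at most $2MR$, so $\|e^x-E_N(x)\|\le2^{-N}e^{4MR}$. Hence $\|T^\circ-P(R\,\cdot)\|\le2^{-N}e^{O(R)}\le e^{-n/2}$. The polynomial $T$ factorises, and $T^\circ$ will supply positivity.

*Control of the sign.* For a polynomial $U$ of degree at most $N$ in each variable, put

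$$\mathcal BU(y)=U\big(\tanh(y_1/R),\dots,\tanh(y_d/R)\big)\prod_i\cosh^N(y_i/R).$$

This is an exponential sum with at most $(N+1)^d$ linear exponents. It amounts to expanding $U$ in the Bernstein basis. In this proof, $\preceq$ denotes coefficientwise comparison.

Since $\mathcal Bt^\alpha=\prod_i\sinh^{\alpha_i}(y_i/R)\cosh^{N-\alpha_i}(y_i/R)$, we have $\pm\mathcal BU\preceq\|U\|\,\mathcal B1$. Since $(1\pm\tanh x)\cosh x=e^{\pm x}$, we have $\mathcal B\prod_i(1\pm t_i)^{l_i}\succeq0$ for $l_i\le N$. Now $T^\circ$ is a nonnegative combination of such products, in which the empty product has weight at least $\nu(\mathbb R^d)e^{-dMR}$. For large $R$, therefore,

$$\mathcal BT\succeq\big\{\nu(\mathbb R^d)e^{-dMR}-2e^{-n/2}\big\}\mathcal B1,$$

and the constant in braces is positive. Thus $\phi\,\mathcal BT$ is a positive multiple of a mixture with at most $(N+1)^d$ components. It factorises over cliques, so it is Markov to $\Gamma$.

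*Control of the error.* Put $\tau=N/R^2\asymp R^{2\delta-1}$ and $y_i^*=R\tanh(y_i/R)$. We have

$$1\le\prod_i\cosh^N(y_i/R)\le e^{\tau|y|^2/2},\qquad|T(y^*/R)-P(y^*)|\le e^{-n/2},\qquad|y_i^*-y_i|\le\frac{|y_i|^3}{3R^2}.$$

On the segment from $y^*$ to $y$, both $P$ and $\nabla P$ are $O(e^{M\|y\|_1})$. It follows that $|\phi\,\mathcal BT-f_0|\lesssim\tau e^{-|y|^2/4}$. After normalisation, the $L_1$ and $L_\infty$ errors are $O(\tau)$. Choosing $R$ with $(N+1)^d\le S\lesssim N^d$ gives $\tau\asymp S^{-(1-2\delta)/\{d(1+2\delta)\}}$, and $\delta$ is arbitrary. $\square$

**Proof.** [Theorem 4.5(ii)] The characteristic function of a member of $\bar{\mathcal F}^S_{d,q}$ is bounded in modulus by $e^{-q|\xi|^2/2}$, which proves necessity.

For sufficiency take $q=1$ and $\mu=0$. Then $f_0\propto\phi(y)e^{y^TBy/2}$, where $B=I_d-\Sigma^{-1}$ satisfies $0\preceq B\prec I_d$ and vanishes at non-adjacent pairs. Take a measure from Proposition 6.2 with covariance $B'\prec I_d$ close to $B$, and let $\Lambda$ be the logarithm of its Laplace transform. Taylor expansion at zero and linear growth at infinity give

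$$\Lambda(y)\le\tfrac12y^TB'y+c_1|y|^2\min(|y|,|y|^{-1}).$$

We spread the excess over many scales by setting

$$\Lambda_n(y)=\sum_{l=1}^n4^l\Lambda(2^{-l}n^{-1/2}y).$$

Then $e^{\Lambda_n}$ is the Laplace transform of a compactly supported probability measure, and is Markov to $\Gamma$. Pointwise, $\Lambda_n(y)\to y^TB'y/2$. Since $\sum_{l\in\mathbb Z}\min(2^{-l}x,2^l/x)\le4$ for $x>0$, we also have

$$\Lambda_n(y)\le\tfrac12y^TB'y+4c_1|y|^2/n.$$

By dominated convergence, the densities proportional to $\phi e^{\Lambda_n}$ tend in $L_1$ to $\phi(\cdot;0,(I_d-B')^{-1})$. Each is a Markov location mixture with compactly supported mixing law, so part (i) applies to it. Finally let $B'\to B$. $\square$

**Proof.** [Theorem 4.6] The matrix $\Sigma$ has eigenvalue $\lambda$ on $u=d^{-1/2}(1,\dots,1)^T$. It has eigenvalue $(1+x)^{-1}$, with $x=\rho/(k-1)$, on the other $k-1$ directions that are constant on each part, and eigenvalue 1 elsewhere. Thus $\Delta=(\lambda-1-\log\lambda)/2+\Delta'$, where

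$$0\le\Delta'=\frac{k-1}2\Big\{\log(1+x)-\frac x{1+x}\Big\}\le\frac{(k-1)x^2}4\le\frac1{4(k-1)}.$$

*Upper bounds.* We use two elementary facts. If $g\propto g_0e^{-\psi}$ with $\psi\ge0$, then $\mathrm{KL}(g_0,g)\le\int g_0\psi$. Also

$$0\le s^2/2-n\log\cosh(s/\sqrt n)\le s^4/(12n).$$

For (i), take $f\propto\phi(y)\cosh^n(\sqrt{\rho/n}\,u^Ty)$ with $n=S-1$. The directions orthogonal to $u$ contribute $\Delta'$ to the divergence. The direction $u$ contributes at most $3\rho^2\lambda^2/(12n)=(\lambda-1)^2/(4n)$.

For (iii), note that $y^T\Sigma^{-1}y=(1+\rho)|y|^2-(\rho/D)\sum_{ij\in E}(y_i+y_j)^2$, and take

$$f\propto e^{-(1+\rho)|y|^2/2}\prod_{ij\in E}\cosh^n\Big\{\sqrt{\frac{\rho}{nD}}\,(y_i+y_j)\Big\}.$$

This is a spherical Markov mixture with at most $(nD+1)^d\le(nd)^d$ components. Under $f_0$ we have $\mathbb E(Y_i+Y_j)^4\le12\lambda^2$. Since $|E|=dD/2\le D^2$, it follows that $\mathrm{KL}(f_0,f)\le\rho^2\lambda^2/n=(\lambda-1)^2/n$.

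*Lower bounds.* Let $f\in\bar{\mathcal F}^{S,\Gamma}_{d,q}$, and let $E'\subseteq E$ be the edge set of $\Gamma(f)$. We use the entropy comparison behind covariance selection (Dempster, 1972). Suppose that $\Sigma'\succ0$ agrees with $\Sigma$ on the diagonal and on $E'$, and let $g=\phi(\cdot;0,\Sigma')$. By (3.1), $\log f$ is a sum of functions of at most quadratic growth on complete sets of $\Gamma(f)$. On these sets $g$ and $f_0$ have the same marginals. Hence $\int f_0\log f=\int g\log f\le\int g\log g$, and

$$\mathrm{KL}(f_0,f)\ge\tfrac12(\log\det\Sigma'-\log\det\Sigma).\tag{7.1}$$

We also use $\log\det(I_d+X)\ge\operatorname{tr}X-\|X\|_F^2$, valid for symmetric $X$ of operator norm at most $1/2$.

For (ii), Theorem 4.3(iii) and concavity give $\log S\ge2|E'|(kd)^{-1}\log(d/k)$. Thus $|E'|=o(d^2)$, uniformly in $f$. The matrix $\Sigma-I_d$ has operator norm at most $\lambda$ and is constant on $m\times m$ blocks, so its entries are at most $\lambda/m$ in modulus. Let $X$ agree with $\Sigma-I_d$ on the diagonal and on $E'$, and vanish elsewhere. Then $\|X\|_F^2\le\lambda^2(d+2|E'|)/m^2=o(1)$. Taking $\Sigma'=I_d+X$ in (7.1),

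$$\mathrm{KL}(f_0,f)\ge\tfrac12\{\operatorname{tr}(\Sigma-I_d)-\log\det\Sigma\}-o(1)=\Delta-o(1).$$

The choice $f=\phi$ shows that $e^\Gamma(S)\le\Delta$.

For (iv), let $A''$ be the adjacency matrix of $E\setminus E'$, and take $\Sigma'=\Sigma-tA''$ with $t=\rho/(8D)$. The matrix $X=-t\Sigma^{-1/2}A''\Sigma^{-1/2}$ has operator norm at most $1/4$. It satisfies $\operatorname{tr}X=2t\rho|E\setminus E'|/D$ and $\|X\|_F^2\le8t^2|E\setminus E'|$. By (7.1),

$$\mathrm{KL}(f_0,f)\ge\frac{\rho^2|E\setminus E'|}{16D^2}.$$

For $k=2$ we have $D=d/2$ and $|E|=D^2$, so vanishing divergence forces $|E'|=(1-o(1))D^2$. Theorem 4.3(ii) and concavity then give

$$\log S\ge\frac{2|E'|}D\log(1+D)-d=(1-o(1))\,d\log d.\qquad\square$$

**Proof.** [Proposition 5.1] Let $A$ be the adjacency matrix of the four-cycle with the sign of one edge reversed, so that $A^2=2I_4$. Put $B=(\sqrt2I_4+A)/4$ and $\Sigma=(I_4-B)^{-1}\succeq I_4$.

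If $f$ has positive potentials, then $H=I_4+\nabla^2\log f(0)$ is a sum of covariance matrices, one on each edge. Hence $\operatorname{tr}H\ge2\sum_{ij\in E}|H_{ij}|$. The derivatives of each order of location mixtures with $q=1$ are uniformly bounded. By the Arzelà–Ascoli theorem, $L_1$ convergence to $\phi(\cdot;0,\Sigma)$ would therefore give $H\to B$. But $\operatorname{tr}B=\sqrt2<2=2\sum_{ij\in E}|B_{ij}|$. $\square$

**Proof.** [Proposition 5.2] The second mixture in (3.2) attains the bound. Conversely, the potential of an edge $e$ is not a product of univariate functions. Its exponents thus do not lie on a line parallel to an axis, so two of them differ by a vector $u_e$ with support exactly $e$. There is no cancellation, so the number of components is at least the number of distinct subset sums of $(u_e)_{e\in E}$.

Any finite family of vectors has at least as many subset sums as linearly independent subfamilies. This follows by the usual deletion–contraction induction. Adjoining zero changes neither count. Adjoining $u\ne0$ adds at least one new sum for each distinct old sum modulo $\mathbb Ru$, and adds exactly one independent subfamily for each old subfamily that is independent modulo $\mathbb Ru$.

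Finally, the vectors $u_e$ of a forest are linearly independent, as is seen by removing leaves one at a time. $\square$
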